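# The Best Guarantee of Nested Algorithms for the Multimode Covering Location Problem with Identical Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study the *k-MCLP*, the special case of the Multimode Covering Location Problem that asks for $k$ disjoint sets of $K$ facility sites covering the largest total demand. The greedy algorithm of Colombo, Cordone and Lulli for this problem is *nested*: raising $k$ appends a set and leaves the previous ones unchanged. We determine how far its guarantee can be improved without losing this property.

Let $J$ be the set of sites and $n=\min\{K,\lfloor |J|/K\rfloor\}$. The greedy algorithm can return about $1/n$ of the optimum. We prove that the best factor a nested algorithm can guarantee for all $k$ is $(1+o(1))\ln\ln n/\ln n$ as $n\to\infty$. An explicit instance rules out anything better, even with randomization and unlimited time. The bound is attained deterministically by performing the same greedy steps in a different order, fixed in advance. We also show that a nonincreasing factor $\rho(k)$ can be guaranteed by a nested algorithm on all instances, up to a constant, if and only if $\sum_{\ell}\rho(\ell!)$ converges.

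## 1 Introduction.

Covering location models choose facility sites so that as much demand as possible is within reach of a facility. The basic model is the *Maximal Covering Location Problem* (*MCLP*) of Church and ReVelle [4], in which $K$ sites are selected from a set $J$. The greedy algorithm approximates it within $1-1/e$ [12], and no polynomial algorithm guarantees a larger constant unless $\mathcal P=\mathcal{NP}$ [6].

Colombo, Cordone and Lulli [5] introduced the *Multimode Covering Location Problem* (*MM-CLP*), where several types of facilities, called *modes*, compete for the sites. They singled out the *k-MCLP*, in which there are $k$ identical modes and each site hosts at most one facility. Their Algorithm *Greedy1* fills one mode after the other. Under a coverability assumption, they prove that it approximates the *k-MCLP* within $K/|J|$, and they give a refinement that gains at most a factor $1+\ln k$.

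If $k$ is known, the factor $1-1/e$ follows by applying the dependent rounding of Gandhi et al. [7] to the linear relaxation. However, *Greedy1* has a property that this method lacks: its solution for $k$ modes is the beginning of its solution for $k+1$ modes. We call such an algorithm *nested*. The property is needed when operators or backup networks are added over time, their final number is unknown, and the networks already built cannot be changed. We ask for the best guarantee compatible with it.

The closest earlier work concerns *robust* solutions, whose $k$ heaviest elements approximate the best solution with $k$ elements, for every $k$. Hassin and Rubinstein [8] proved that every weighted graph has a $1/\sqrt2$-robust matching. Matuschke et al. [11] improved this factor by randomization. Kakimura and Makino [9] obtained $1/\sqrt\mu$ for every independence system of exchangeability $\mu$. Packings of $K$-sets have $\mu\le K$, so this gives nested solutions with guarantee $1/\sqrt K$, at the cost of solving a set packing problem exactly. Kobayashi and Takazawa [10] gave randomized strategies with expected guarantee $\Omega(1/\log\mu)$ for knapsack and more general systems. They also built a knapsack instance on which no strategy exceeds $O(\log\log\mu/\log\mu)$. Constant factors are known in incremental maximization [1, 2], but there the items added over time are not required to be disjoint.

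In this paper, we determine the best guarantee of a nested algorithm, including its leading constant. With $n=\min\{K,\lfloor|J|/K\rfloor\}$ large enough, it lies between
$$\frac{\ln\ln n-1}{\ln n}\qquad\text{and}\qquad\frac{\ln\ln n+\ln\ln\ln n+3}{\ln n}.$$
The first value is achieved by a deterministic polynomial algorithm, for every monotone submodular coverage measure. Asymptotically, it improves on both the deterministic factor $1/\sqrt K$ and the expected factor $\Omega(1/\log K)$. No theorem on general weighted packings could give this improvement (Remark 3). The second value bounds all nested algorithms, randomized or not, and needs no complexity assumption. We also characterize, up to a constant factor, the guarantees that depend on $k$ alone.

Two ingredients come from earlier work. Our hard instance uses geometrically spaced scales, as does the knapsack instance of [10]. Our algorithm is a weighted picking sequence, and its analysis uses the charging argument customary for such sequences in fair division (see, e.g., [3]).

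Section 2 gives the model and the hard instance. Section 3 presents the algorithm and the matching guarantee. Section 4 treats guarantees that vary with $k$, and Section 5 closes with the questions left open.

## 2 Mathematical model.

Let $I$ be a set of demand centers, or *rows*, with weights $w_i\ge0$. Let $J$ be a set of sites, or *columns*, each covering a subset of the rows. For $S\subseteq J$, let $f(S)$ be the total weight of the rows covered by $S$, and write $f(j\mid S)=f(S\cup\{j\})-f(S)$. The function $f$ is monotone and submodular, with $f(\emptyset)=0$. Thus $f(j\mid S)$ is nonnegative and does not increase when $S$ grows, and [12]
$$f(O)\le f(S)+\sum_{j\in O}f(j\mid S)\qquad O,S\subseteq J.\tag{1}$$

Each mode has $K$ facilities, so there is room for $\kappa=\lfloor|J|/K\rfloor$ modes. We set $n=\min\{K,\kappa\}$. For $1\le k\le\kappa$, the optimum of the *k-MCLP* is
$$z_k^*=\max\Big\{\sum_{m=1}^k f(O_m):\ O_1,\dots,O_k\subseteq J\text{ pairwise disjoint},\ |O_m|=K\Big\}.$$

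**Definition 1** *A* ranking *is a sequence $S_1,\dots,S_\kappa$ of pairwise disjoint sets of $K$ columns. Its values are $z_k=\sum_{m\le k}f(S_m)$, with $z_0=0$. It has* guarantee *$\alpha$ if $z_k\ge\alpha z_k^*$ for all $k\le\kappa$. A random ranking has guarantee $\alpha$ if $\mathbb E[z_k]\ge\alpha z_k^*$ for all $k\le\kappa$.*

A nested algorithm answers each $k$ with the first $k$ sets of one ranking. *Greedy1* builds $S_1$ by adding, $K$ times, a free column that maximizes $f(j\mid S_1)$. It then does the same for $S_2$, and so on.

The question is meaningful only for related modes. Suppose that $K=1$ and that the only useful column is worth $1$ to the first mode and $W$ to the second. Then no deterministic nested algorithm guarantees more than $1/W$.

### 2.1 Limits on the approximation guarantee

We call a column *idle* if it covers no row.

**Remark 1** *The guarantee of* Greedy1 *can be arbitrarily close to $1/n$ or lower, even if each mode is filled optimally.*

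Indeed, take $n$ columns that cover a common row of weight $W$ and one private row of weight $1$ each, and let all other columns be idle. The first mode takes all $n$ useful columns. Hence $z_n=W+n$, whereas $z_n^*=n(W+1)$.

In this example the useful columns should have been spread over $n$ modes. The next instance rewards many different degrees of spreading, and no ranking can provide them all.

**Lemma 1** *Let $K$ and $|J|$ be given. Let $g\ge2$ be an integer, and let $1=k_0<k_1<\dots<k_L=N\le n$ be integers, each dividing the next. There is an instance on which every ranking satisfies*
$$\sum_{\ell=0}^L\frac{z_{k_\ell}}{z^*_{k_\ell}}\le\frac g{g-1}\Big(1+\sum_{\ell=0}^L e_\ell\Big),\qquad\text{where }\ e_\ell=\sum_{h=\ell+1}^L g^{h-\ell}\frac{k_\ell}{k_h}.\tag{2}$$

**Proof.** Columns $1,\dots,N$ are *active* and all others are idle. For each *level* $\ell=0,\dots,L$, divide the active columns into $N/k_\ell$ intervals of $k_\ell$ consecutive columns. For each interval, create a row of weight $g^\ell$ covered exactly by the columns of that interval. Let $G_\ell=1+g+\dots+g^\ell$.

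We first bound the optimum. Divide the active columns into their $k_\ell$ residue classes modulo $k_\ell$. Each class has at most $K$ columns and can be completed with idle ones, because $k_\ell\le\kappa$. Two columns in the same class never share a row of level at most $\ell$. Every active column therefore contributes at least $G_\ell$, and
$$z^*_{k_\ell}\ge NG_\ell.\tag{3}$$

Now consider any ranking, and set $k_{-1}=0$. Let $F_\ell$ be the total value of the sets $S_m$ with $k_{\ell-1}<m\le k_\ell$, and let $s_\ell$ be the number of active columns in these sets. By disjointness, $\sum_\ell s_\ell\le N$.

A set with $s$ active columns covers at most $\min\{s,N/k_h\}$ rows of level $h$. We use the first bound for $h\le\ell$ and the second for $h>\ell$. Since $F_\ell$ involves at most $k_\ell$ sets,
$$F_\ell\le G_\ell s_\ell+k_\ell\sum_{h>\ell}g^h\frac N{k_h}.$$
As $G_\ell\ge g^\ell$, this gives
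$$\frac{F_\ell}{NG_\ell}\le\frac{s_\ell}N+e_\ell.\tag{4}$$
Finally, $z_{k_\ell}=\sum_{h\le\ell}F_h$, and $G_\ell\ge g^{\ell-h}G_h$ for $h\le\ell$. By (3),
$$\sum_{\ell=0}^L\frac{z_{k_\ell}}{z^*_{k_\ell}}\le\sum_{h=0}^L\frac{F_h}{NG_h}\sum_{\ell\ge h}g^{h-\ell}\le\frac g{g-1}\sum_{h=0}^L\frac{F_h}{NG_h}.$$
Substituting (4) yields (2). ■

**Theorem 1** *For all $K$ and $|J|$ with $n$ large enough, there is an instance on which no ranking, deterministic or random, has a guarantee larger than*
$$\frac{\ln\ln n+\ln\ln\ln n+2+o(1)}{\ln n}.$$
*The instance has at most $2n$ rows, all of unit weight, and each row is covered by consecutive columns.*

**Proof.** Let $\Lambda=\ln n$ and choose
$$g=\lceil\ln\Lambda\rceil+1,\qquad R=g(\lceil\Lambda\rceil+1),\qquad L=\lfloor\Lambda/\ln R\rfloor,\qquad k_\ell=R^\ell.$$
Then $N=R^L\le n$, $L+1\ge\Lambda/\ln R$ and $e_\ell\le g/(R-g)\le1/\Lambda$.

Inequality (2) holds for every ranking, so it also holds in expectation. A guarantee $\alpha$ makes each of its $L+1$ terms at least $\alpha$ in expectation. Hence
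$$\alpha\le\frac g{g-1}\Big(\frac1{L+1}+\frac1\Lambda\Big)\le\Big(1+\frac1{\ln\Lambda}\Big)\frac{\ln R+1}\Lambda.$$
The bound follows from $\ln R=\ln\Lambda+\ln\ln\Lambda+o(1)$.

To obtain unit weights, replace each row of level $\ell$ by $g^\ell$ copies. Since $R\ge2g$, this gives $N\sum_\ell(g/R)^\ell\le2n$ rows. ■

The coverability assumption of [5] requires that *Greedy1* could cover all rows in every mode if it were given enough facilities.

**Remark 2** *If $|J|$ is allowed to grow, Remark 1 and Theorem 1 hold with $n=K$ on instances that satisfy the coverability assumption for every $k\le K$.*

Start from an instance with $\kappa\ge K$. Split each row into $Q$ rows, each with $1/Q$ of its weight. For each new row, add a large number of columns that cover only that row. The assumption then holds for all $k\le K$, which includes every value of $k$ used above. The new columns add at most $K\max_iw_i/Q$ to the value of a set, where $w$ denotes the original weights, and this vanishes as $Q$ grows.

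## 3 A Reordered Greedy Algorithm

### 3.1 The algorithm

Algorithm *OrderedGreedy* (Figure 1) performs $\kappa K$ *steps*. Step $(m,p)$ selects the $p$-th column of mode $m$ by the rule of *Greedy1*. The order of the steps is determined by positive integers $\pi_1,\dots,\pi_\kappa$, called *periods*, through
$$\operatorname{key}(m,p)=(m-1)+(p-1)\pi_m.$$
In other words, mode $m$ receives its first column at time $m-1$ and another one every $\pi_m$ time units. There are at most $|J|$ steps, so a free column always exists and $O(|J|^2)$ evaluations of $f$ suffice. The algorithm does not use $k$.

> **Algorithm** *OrderedGreedy*$(J,f,K,\pi)$
> $S_m:=\emptyset$ for $m=1,\dots,\kappa$;
> $U:=J$;
> **for each** step $(m,p)$, by nondecreasing key, with ties broken arbitrarily, **do**
> &emsp;$j^*:=\arg\max_{j\in U}f(j\mid S_m)$;
> &emsp;$S_m:=S_m\cup\{j^*\}$;
> &emsp;$U:=U\setminus\{j^*\}$;
> **end for**
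> **return** $S_1,\dots,S_\kappa$;

Figure 1: Pseudocode of Algorithm *OrderedGreedy*.

### 3.2 Approximation results

The analysis of the algorithm uses only that $f$ is monotone and submodular with $f(\emptyset)=0$.

**Definition 2** *Let $c$ be a positive integer. The periods are* $c$-sparse *if, for every integer $x\ge0$, at most $cx+1$ steps have key at most $x$.*

Under this condition, each set of the ranking provides an upper bound on each optimum.

**Lemma 2** *If the periods are $c$-sparse, the ranking returned by* OrderedGreedy *satisfies, for all $k,m\in\{1,\dots,\kappa\}$,*
$$z_k^*\le c\,z_{m-1}+\big(k+\max\{k,c\pi_m\}\big)f(S_m).\tag{5}$$

**Proof.** Throughout the proof, $S_m$ denotes the final set. Let $v_1\ge v_2\ge\cdots$ be the values $f(\{j\})$, $j\in J$, in sorted order. Let $u_1\ge u_2\ge\cdots$ be the values $f(j\mid S_m)$, $j\in J$, in sorted order. Extend both sequences with zeros. By submodularity, $u_r\le v_r$ for all $r$.

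Apply (1) with $S=S_m$ to each of the $k$ sets of an optimal solution. These sets contain $kK$ distinct columns, so
$$z_k^*\le kf(S_m)+\sum_{r=1}^{kK}u_r.\tag{6}$$

Call *gain* of a step the increase it produces in the value of its mode. A step with key $x$ is preceded by at most $cx$ steps. When it is performed, any $cx+1$ columns therefore include a free one. This has two consequences.

* Step $(h,1)$ is the first step of mode $h$ and has key $h-1$. Its gain is at least $v_{c(h-1)+1}$.
* A step of mode $m$ with key $x$ has gain at least $u_{cx+1}$, because marginal values with respect to the current set are at least those with respect to $S_m$.

Both statements are trivially true when the index exceeds $|J|$.

Let $a=c(m-1)$. The first statement gives
$$\sum_{r=1}^{a}u_r\le\sum_{r=1}^{a}v_r\le c\sum_{h=1}^{m-1}v_{c(h-1)+1}\le c\,z_{m-1}.\tag{7}$$
Let $B=\max\{k,c\pi_m\}$. By the second statement, the gain of step $(m,p)$ is at least $u_{a+(p-1)c\pi_m+1}\ge u_{a+(p-1)B+1}$. The gains of mode $m$ add up to $f(S_m)$, so
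$$\sum_{r=a+1}^{a+KB}u_r\le B\sum_{p=1}^Ku_{a+(p-1)B+1}\le Bf(S_m).\tag{8}$$
Since $kK\le a+KB$, substituting (7) and (8) into (6) proves (5). ■

We now choose periods that grow linearly with $m$. The choice $\pi_m=m$ would sort the steps by the product $mp$. We use a steeper slope, which brings forward the first mode and the first column of every mode. Let $H_n=\sum_{r=1}^n1/r$.

**Theorem 2** *Let $\sigma=\lceil\sqrt{H_n}\,\rceil$ and $D=\sigma(\sigma+2)$. With periods $\pi_m=\sigma(m-1)+1$, Algorithm* OrderedGreedy *returns a ranking with guarantee*
$$\alpha_n=\Big(\sigma+2+\frac D{\ln(1+D/2)}\Big)^{-1}.$$
*As $n\to\infty$, $\alpha_n=(\ln\ln n-\ln2+o(1))/\ln n$.*

**Proof.** We first show that the periods are $c$-sparse for $c=\sigma+2$. With $t=m-1$ and $s=p-1$, the key is $t+s+\sigma ts$. Among the steps with key at most $x$, one has $t=s=0$, at most $x$ have $s=0<t$, and at most $x$ have $t=0<s$.

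The remaining ones have $t,s\ge1$ and $ts\le x/\sigma$. Counting them by $s$ gives at most $xH_K/\sigma$, and counting them by $t$ gives at most $xH_\kappa/\sigma$. Their number is thus at most $xH_n/\sigma\le\sigma x$. The total is at most $cx+1$, as claimed. Note that $D=c\sigma$ and $c\pi_m=c+D(m-1)$.

Suppose that $k\le c$. Lemma 2 with $m=1$ gives $z_k^*\le2cf(S_1)\le2cz_k$. Moreover, $\ln(1+D/2)=\ln(1+\sigma+\sigma^2/2)\le\sigma$. Hence $2c\le1/\alpha_n$, and the guarantee holds.

Suppose now that $k>c$. We may assume that $z_k^*>cz_k$, since otherwise there is nothing to prove. For every $m\le k$ we have $z_{m-1}\le z_k$ and $\max\{k,c\pi_m\}\le k+D(m-1)$. Lemma 2 then gives
$$f(S_m)\ge\frac{z_k^*-cz_k}{2k+D(m-1)}.$$
Adding these $k$ inequalities and bounding the sum by an integral,
$$z_k\ge(z_k^*-cz_k)\int_0^k\frac{dt}{2k+Dt}=(z_k^*-cz_k)\,\frac{\ln(1+D/2)}D.$$
This is equivalent to $z_k\ge\alpha_nz_k^*$.

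Finally, $c=O(\sqrt{\ln n})$ and $D=\ln n+O(\sqrt{\ln n})$. Therefore
$$\alpha_n=\frac{\ln\ln n-\ln2+o(1)}{\ln n}\Big(1+O\Big(\frac{\ln\ln n}{\sqrt{\ln n}}\Big)\Big),$$
and the last factor is absorbed by the $o(1)$ term. ■

Theorems 1 and 2 together give the main result.

**Corollary 1** *For given $K$ and $|J|$, the best guarantee of a nested algorithm for the* k-MCLP *is*
$$(1+o(1))\frac{\ln\ln n}{\ln n}\qquad\text{as }n=\min\{K,\lfloor|J|/K\rfloor\}\to\infty.$$
*This holds both for deterministic polynomial algorithms and for randomized algorithms with unlimited time.*

The same value arises in the *MM-CLP* when the number of modes is known but only their order of importance is used. Call an algorithm *scale-free* if its output does not change when the weights of one mode are multiplied by a positive constant. *Greedy1* is scale-free.

**Corollary 2** *Consider the* MM-CLP *with $\kappa$ modes, $K$ facilities per mode, at most one facility per site and a common covering pattern. Let row $i$ have weight $\lambda_mw_i$ in mode $m$, where $\lambda_1\ge\dots\ge\lambda_\kappa>0$. The ranking of Theorem 2 is an $\alpha_n$-approximation for all such $\lambda$ at once. No scale-free algorithm has an approximation factor above the bound of Theorem 1 on these instances.*

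**Proof.** Set $\lambda_{\kappa+1}=0$, and let $O_1,\dots,O_\kappa$ be any feasible solution. Summing by parts,
$$\sum_m\lambda_mf(S_m)=\sum_k(\lambda_k-\lambda_{k+1})z_k\ge\alpha_n\sum_k(\lambda_k-\lambda_{k+1})\sum_{m\le k}f(O_m)=\alpha_n\sum_m\lambda_mf(O_m).$$
Conversely, a scale-free algorithm with factor $\alpha$ returns a ranking that does not depend on $\lambda$. Take $\lambda_m=1$ for $m\le k$ and $\lambda_m=\varepsilon$ for $m>k$. Letting $\varepsilon\to0$ gives $z_k\ge\alpha z_k^*$ for every $k$, so Theorem 1 applies. ■

**Remark 3** *If the sets of $K$ columns may have arbitrary nonnegative values, even random rankings cannot guarantee more than $O(1/\log K)$.*

To see this, let $L+1=\lfloor\log_2K\rfloor$. For $\ell=0,\dots,L$, create a family of $2^\ell$ sets of value $2^{-\ell/2}$. For every two sets in different families, create a column belonging to these two only. Complete each set to size $K$ with private columns, and give value zero to all other sets.

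A ranking contains sets of at most one family, say family $\ell$. Since $z^*_{2^h}\ge2^{h/2}$, we get $z_{2^h}/z^*_{2^h}\le2^{-|h-\ell|/2}$ for $h=0,\dots,L$. These ratios add up to less than $6$, so the guarantee is less than $6/(L+1)$. The factor $\ln\ln n$ in Theorem 2 thus depends on the structure of $f$.

## 4 Guarantees Depending on the Number of Modes

A planner may want a strong guarantee for small $k$ and accept a weaker one for large $k$. Let $\rho:\{1,2,\dots\}\to(0,1]$ be nonincreasing. We call $\rho$ *attainable* if every instance, whatever $K$ and $|J|$, has a ranking with $z_k\ge\rho(k)z_k^*$ for all $k\le\kappa$. By Remark 1, *Greedy1* cannot provide more than $\rho(k)=1/k$. The two lemmas determine all attainable functions up to a constant factor.

**Theorem 3** *Let $\rho$ be nonincreasing, and let $T=\sum_{\ell\ge1}\rho(\ell!)$.*

1. *If $\rho$ is attainable, even by random rankings in expectation, then $T\le16$.*
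2. *If $T\le1/18$, then* OrderedGreedy *attains $\rho$, with periods that depend only on $\rho$.*

**Proof.** For the first statement, fix $L$ and apply Lemma 1 with $g=2$, $k_\ell=((\ell+1)!)^2$ and $K=\kappa=k_L$. Since $k_{\ell+1}/k_\ell=(\ell+2)^2\ge4$,
$$e_\ell\le\frac2{(\ell+2)^2}\Big(1+\frac12+\frac14+\cdots\Big)=\frac4{(\ell+2)^2}.$$
Hence $\sum_\ell e_\ell<3$, and (2) gives $\sum_{\ell=0}^L\rho(k_\ell)\le8$. As $L$ is arbitrary, $\sum_{\ell\ge1}\rho((\ell!)^2)\le8$.

From $\binom{2\ell}{\ell}\ge2\ell$ we get $(2\ell-1)!\ge(\ell!)^2$. Both $\rho((2\ell-1)!)$ and $\rho((2\ell)!)$ are therefore at most $\rho((\ell!)^2)$, and $T\le16$.

For the second statement, let $q_\ell=18\rho(\ell!)$. This sequence is nonincreasing with sum at most $1$, so $q_\ell\le1/\ell$. Divide the modes into the blocks $M_1=\{1\}$ and $M_\ell=\{(\ell-1)!+1,\dots,\ell!\}$ for $\ell\ge2$. Then $\ell!/2\le|M_\ell|\le\ell!$. Set
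$$\pi_m=\lceil\ell!/q_\ell\rceil\qquad m\in M_\ell.$$
We have $\sum_m1/\pi_m\le\sum_\ell q_\ell\le1$. Among the steps with key at most $x$, at most $x+1$ have $p=1$, and at most $\sum_mx/\pi_m\le x$ have $p\ge2$. The periods are thus $2$-sparse.

Given $k\le\kappa$, choose $\ell\ge1$ with $\ell!\le k<(\ell+1)!$. All modes of $M_\ell$ are among the first $k$, so some $m\in M_\ell$ has $f(S_m)\le2z_k/\ell!$. Moreover, $k\le2\ell\cdot\ell!\le2\pi_m$, and so
$$k+\max\{k,2\pi_m\}\le4\pi_m\le\frac{8\,\ell!}{q_\ell}.$$
Lemma 2 now yields
$$z_k^*\le2z_k+\frac{16}{q_\ell}z_k\le\frac{18}{q_\ell}z_k=\frac{z_k}{\rho(\ell!)}\le\frac{z_k}{\rho(k)}.$$
■

Since $\ln(\ell!)=\Theta(\ell\ln\ell)$, the boundary lies just below $1/\ln k$.

**Corollary 3** *The function $\delta/\ln(k+2)$ is not attainable for any $\delta>0$. For every $\varepsilon>0$ there is a $\delta>0$ such that*
$$\rho(k)=\frac{\delta}{\ln(k+2)\,\big(\ln\ln(k+2)\big)^\varepsilon}$$
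*is attainable.*

## 5 Conclusion

In this paper, we have measured the cost of solving the *k-MCLP* without knowing $k$. Filling the modes one at a time can lose a factor $n$. Interleaving the same greedy steps reduces the loss to $(1+o(1))\ln n/\ln\ln n$, and an unweighted instance whose rows are intervals shows that no nested algorithm loses asymptotically less. The guarantees that depend only on $k$ are governed, up to a constant factor, by the series $\sum_\ell\rho(\ell!)$.

Two questions remain open. The numerators of our two bounds differ by $\ln\ln\ln n+O(1)$, so the second-order term is not determined. Also, the bounds match only asymptotically. For the small values of $K$ common in applications, $\alpha_n$ can be below the existence bound $1/\sqrt K$ of [9], and our results do not identify the best guarantee there.

## References

[1] A. Bernstein, Y. Disser, M. Groß (2017) General bounds for incremental maximization. arXiv:1705.10253.

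[2] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, A. Lutz (2026) Incremental submodular maximization: Better than greedy. arXiv:2606.28558.

[3] M. Chakraborty, U. Schmidt-Kraepelin, W. Suksompong (2021) Picking sequences and monotonicity in weighted fair division. *Artificial Intelligence* 301, 103578.

[4] R.L. Church, C.S. ReVelle (1974) The maximal covering location problem. *Papers of the Regional Science Association* 32, pp. 101–118.

[5] F. Colombo, R. Cordone, G. Lulli (2016) The multimode covering location problem. *Computers & Operations Research* 67, pp. 25–33.

[6] U. Feige (1998) A threshold of ln n for approximating set cover. *Journal of the ACM* 45, pp. 634–652.

[7] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan (2006) Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* 53, pp. 324–360.

[8] R. Hassin, S. Rubinstein (2002) Robust matchings. *SIAM Journal on Discrete Mathematics* 15, pp. 530–537.

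[9] N. Kakimura, K. Makino (2013) Robust independence systems. *SIAM Journal on Discrete Mathematics* 27, pp. 1257–1273.

[10] Y. Kobayashi, K. Takazawa (2017) Randomized strategies for cardinality robustness in the knapsack problem. *Theoretical Computer Science* 699, pp. 53–62.

[11] J. Matuschke, M. Skutella, J.A. Soto (2018) Robust randomized matchings. *Mathematics of Operations Research* 43, pp. 675–692.

[12] G.L. Nemhauser, L.A. Wolsey, M.L. Fisher (1978) An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, pp. 265–294.
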